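# Self-triggered output feedback without an observer: random checks under a hybrid Lyapunov condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-triggered control (STC) is meant to let sensors sleep between transmissions. For nonlinear plants, STC based on hybrid Lyapunov functions has so far needed the full state or an observer that reads the output continuously. We give a randomized mechanism that needs neither, and no plant model. It applies to output feedback loops that satisfy the exponential form of the hybrid Lyapunov condition used to certify periodic sampling. It guarantees input-to-state stability in a moment of small order $\theta$ and, without disturbances, global almost sure exponential convergence. Suppose also that the loop is differentiable at the origin and that its Lyapunov function has quadratic bounds there. Then the undisturbed long-run sampling rate is at most $O(\theta)$ above the best rate that any triggering scheme can guarantee with the same minimum interval and local decay rate, even with the exact model and the full state. Neither the randomness nor the term $O(\theta)$ can be removed in general. For small certified decay rates, we construct a smooth loop that needs no updates near the origin, yet on which every globally stabilizing deterministic mechanism samples almost as often as the certified periodic scheme.

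## 1. Introduction

Event-triggered control (ETC) and self-triggered control (STC) both aim to reduce the traffic in networked control systems. ETC watches a signal at all times. STC fixes the next sampling time in advance, so the sensor can be switched off until then (Anta and Tabuada, 2010). This is difficult when only an output is measured, because small output samples do not show that the state is small.

For linear plants, output feedback STC was developed by Almeida et al. (2014) and Gleizer and Mazo (2020). Unknown linear plants are treated by Ilchmann et al. (2011), who adapt the sampling period, and by Liu et al. (2022), who use offline data. Gleizer et al. (2021) nearly maximize the average sampling interval, subject to the deadlines of a reference ETC, for a known linear plant with measured state.

For nonlinear output feedback loops, hybrid Lyapunov functions certify all sampling periods below an explicit bound $T_{\max}$ (Carnevale et al., 2007; Nešić et al., 2009). ETC can exceed this bound by monitoring the output (Abdelrahim et al., 2016). Dynamic STC can exceed it by evaluating the Lyapunov function at the measured state (Hertneck and Allgöwer, 2021). Our starting point is Hertneck and Allgöwer (2023), where the state is replaced by an observer estimate. That observer runs continuously at the sensor, so the sensor never sleeps. Sampled-data observers avoid this for suitable classes of systems, but impose their own bound on the sampling period (Karafyllis and Kravaris, 2009).

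In this paper, we determine what can be achieved from the output samples alone when the output feedback loop satisfies the hybrid Lyapunov condition (Assumption 1).

1. Any sampling policy can be made globally stabilizing, in a probabilistic sense, by random checks of arbitrarily small frequency, with a spell of fast sampling after each failed check (Theorem 1).
2. Under a local regularity condition (Assumption 2), one such mechanism attains, up to the frequency of the checks, the best long-run rate that model-based, full-state ETC can guarantee near the origin (Theorem 2).
3. If the certified decay rate is small, deterministic mechanisms cannot in general go appreciably beyond $T_{\max}$, even on average and even if the model is known. Our trade-off between checks and moments then has the optimal order (Theorem 3).

The key step comes from the treatment of the observer error in Hertneck and Allgöwer (2023). Their Lyapunov estimate permits a nonzero error just after a transmission. It therefore also applies at an instant where a transmission was *skipped*, and a single output sample reveals whether that skip was harmless.

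Several other ingredients are borrowed. Random sampling against aliasing goes back to Shapiro and Silverman (1960), and random transmission times in nonlinear loops were studied by Tabbara and Nešić (2008). Compensating rare inspections by large penalties is an idea of Becker (1968). Searching a countable family of controllers follows Mårtensson (1985). Haroon et al. (2026) supervise a learned sampling policy with a fallback, using the state and a local model.

Section 2 describes the setup, and Section 3 states the assumptions. Section 4 contains the mechanism and the results. Examples follow in Section 5 and conclusions in Section 6. The main proofs are in the appendices.

### Notation and definitions

We write $|\cdot|$ for the Euclidean norm, $a_+=\max\{a,0\}$, and $\mathbb E$ for expectation. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$. Smooth means $C^\infty$.

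## 2. Setup

Let $x\in\mathbb R^n$ collect the states of the plant and of a given, possibly dynamic, output feedback controller. Let $y=g(x)$ be the signal that is sent over the network, and let $\hat y$ be the value in the zero-order hold. The *loop* is

$$\dot x=f(x,e,w),\qquad y=g(x),\qquad e=\hat y-y. \tag{1}$$

Here $f$ is locally Lipschitz, $g$ is continuously differentiable, $f(0,0,0)=0$ and $g(0)=0$. The disturbance $w$ is a fixed measurable signal with $\bar w=\sup_t|w(t)|<\infty$. An *update* sets $\hat y$ to the current value of $y$. Between updates, $\dot e=-Dg(x)f(x,e,w)$.

An *STC mechanism* reads $y$ only at its sampling times $t_j$. At $t_j$ it decides whether to update, and it selects $t_{j+1}\in[t_j+t_{\min},\infty]$, where $t_{\min}>0$ is prescribed. There is an update at $t_0=0$. The decisions are measurable functions of the samples taken so far. A *randomized* mechanism may also use random numbers. We write $N(t)$ for the number of samples in $[0,t)$, whether or not they lead to an update.

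Fix a desired decay rate $\lambda>0$. We compare mechanisms with the following benchmark.

**Definition 1.** A rate $r\ge0$ is *attainable* if there are $b,c,\rho>0$ with the following property. For $w=0$ and each $|x(0)|\le\rho$, some sequence of update times, starting at $0$ and with gaps of at least $t_{\min}$, yields

$$|x(t)|\le c\,e^{-\lambda t/2}|x(0)|,\qquad N(t)\le rt+b\qquad\text{for all }t\ge0 .$$

The infimum of the attainable rates is denoted by $r^*$.

The update times may depend in any way on the model and on $x(0)$. The benchmark thus includes every ETC or STC scheme with these two guarantees, even one that works only locally. Our goal is global stability at a rate close to $r^*$.

## 3. Preliminaries

### 3.1 Hybrid Lyapunov functions

We use the condition of Carnevale et al. (2007) in the exponential form of Hertneck and Allgöwer (2021, Assumption 1).

**Assumption 1.** There are locally Lipschitz functions $V(x)$ and $W(e)$, each bounded above and below by $\mathcal K_\infty$ functions of the norm of its argument, a continuous function $H\ge0$, a function $\alpha_w\in\mathcal K_\infty$ and constants $\epsilon,\gamma,L>0$ such that

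$$\begin{aligned}\langle\nabla W(e),-Dg(x)f(x,e,w)\rangle&\le LW(e)+H(x,e,w),\\ \langle\nabla V(x),f(x,e,w)\rangle&\le-\epsilon V(x)-H^2(x,e,w)+\gamma^2W^2(e)+\alpha_w(|w|).\end{aligned}$$

The first inequality holds for almost all $e$ and the second for almost all $x$, in each case for all values of the other variables.

Here $e$ is the error in the transmitted output. Hertneck and Allgöwer (2023) impose the condition on a state feedback loop and assume an observer in addition. We do not claim that their assumptions imply ours.

The sampling bound of Nešić et al. (2009) can be written as

$$T_{\max}(\gamma,L)=\int_0^\infty\frac{d\phi}{2L\phi+\gamma(\phi^2+1)} .$$

Fix $0<t_s<T_{\max}(\gamma,L+\epsilon/2)$, and choose $\nu\in(0,1)$ with

$$\int_\nu^{1/\nu}\frac{d\phi}{(2L+\epsilon)\phi+\gamma(\phi^2+1)}\ge t_s .$$

Put $U=V+\gamma\nu W^2$. Along solutions we write $V(t)$, $W(t)$ and $U(t)$. The next estimate is essentially Proposition 1 of Hertneck and Allgöwer (2021, 2023).

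**Proposition 1.** *Let Assumption 1 hold. If $0<\tau\le t_s$ and there is no update in $(t,t+\tau)$, then*

$$U((t+\tau)^-)\le e^{-\epsilon\tau}\big(V(t)+\gamma\nu^{-1}W^2(t^+)\big)+t_s\alpha_w(\bar w). \tag{2}$$

*Proof.* Let $\dot\phi=-(2L+\epsilon)\phi-\gamma(\phi^2+1)$ with $\phi(t)=1/\nu$. Then $\phi\ge\nu$ on $[t,t+t_s]$. By Assumption 1, almost everywhere along the solution,

$$\tfrac{d}{dt}(V+\gamma\phi W^2)\le-\epsilon(V+\gamma\phi W^2)-(H-\gamma\phi W)^2+\alpha_w(\bar w).$$

Integration gives (2). ∎

No update is required at time $t$. In particular, solutions exist for all times under every STC mechanism.

### 3.2 Behavior near the origin

The second assumption is used only for the comparison with $r^*$.

**Assumption 2.** The map $f(\cdot,\cdot,0)$ is differentiable at the origin, and $c_1|x|^2\le V(x)\le c_2|x|^2$ near the origin for some $c_1,c_2>0$.

Both assumptions hold if $f$ and $g$ have bounded continuous derivatives and $\dot x=f(x,0,0)$ is globally exponentially stable. Indeed, Khalil (2002, Theorem 4.14) then gives a Lyapunov function with quadratic bounds, quadratic decrease and a linearly bounded gradient. Take $W=|e|$, take $H$ as a large multiple of $|x|+|w|$, and take $V$ as a sufficiently large multiple of that function.

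## 4. Randomized output feedback STC

Throughout, $0<\lambda<\epsilon$ and $0<t_{\min}\le t_s/2$.

### 4.1 Random checks and stability result

The mechanism works with *ticks* $0=\tau_0<\tau_1<\cdots$, whose steps lie in $[t_{\min},t_s]$. Ticks are internal and need not involve the sensor. A *proposal* chooses the steps and says at each tick whether it requests an update. It may be any measurable function of the time and of the past samples and decisions.

By (2), a skipped update is harmless if $W$ is small at that tick. Otherwise it costs at most a factor $\nu^{-2}$ in $U$. We inspect each skip with probability $p$. A failed inspection is followed by enough updates to pay for the harmful skips that went unnoticed.

Choose $p\in(0,1]$, $\eta_0>0$ and $\eta_\infty\ge0$, and set

$$\eta(t)=\eta_0e^{-\lambda t}+\eta_\infty,\qquad \theta=\frac{p}{4\ln(1/\nu)},\qquad F=\Big\lceil\frac{8}{(\epsilon-\lambda)t_{\min}\theta}\Big\rceil. \tag{3}$$

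**Algorithm 1** (at tick $\tau_k$, with a counter $D$ that is initially $0$).

1. If $k=0$, or $D>0$, or the proposal requests an update, then sample, update, and set $D\leftarrow(D-1)_+$.
2. Otherwise the tick is a *skip*. With probability $p$, independently of the past, take a sample, called a *check*.
   - If a check finds $W^2(\hat y-y(\tau_k))>\eta(\tau_k)$, raise an *alarm*: update and set $D\leftarrow F$.
   - In all other cases, leave $\hat y$ unchanged.
3. Let the proposal choose $\tau_{k+1}$.

No information arrives between samples. At each sample, the algorithm can therefore be run ahead to find the next sampling time, so it is an STC mechanism. It uses $W,\epsilon,\gamma,L$, but not $f$, $g$, $V$ or $n$.

**Theorem 1.** *Let Assumption 1 hold, and put*

$$\ell(t)=V(0)e^{-\lambda t}+\eta(t)+\alpha_w(\bar w).$$

*There is a constant $C$, depending only on $\epsilon,\gamma,\lambda,\nu,p,t_{\min},t_s$, such that for every proposal, initial state and disturbance, Algorithm 1 yields*

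$$\mathbb E\,[U(t)^\theta]\le C\,\ell(t)^\theta\qquad\text{for all }t\ge0. \tag{4}$$

*Moreover, there is a random variable $\Xi$ with $\mathbb E[\Xi^\theta]\le C$ such that*

$$U(t)\le\Xi\,(1+t)^{2/\theta}\,\ell(t)\qquad\text{for all }t\ge0. \tag{5}$$

The proof is given in Appendix A. Here $V(0)$ is the value at time $0$.

**Remark 1.** Inequality (4) is input-to-state stability in the moment of order $\theta$, with an offset if $\eta_\infty>0$. If $w=0$ and $\eta_\infty=0$, then (5) shows that $U$ converges exponentially almost surely. By Markov's inequality, it also shows that $(x,e,\eta)=0$ is uniformly globally asymptotically stable in probability.

### 4.2 Choice of the proposal and the sampling rate

Since every proposal is safe, we can try out sampling rules until one stops causing alarms.

A *rule* starts with an update. At each of its updates, it selects the time until the next one in $[t_{\min},\infty)$, as a measurable function of the samples from its updates so far. It has *rate* $r$ and *offset* $b$ if it always makes at most $rt+b$ updates in its first $t$ time units. It is *suitable* for a loop if there are $c,\rho>0$ such that, when the rule runs alone and $V(0)+\bar w^2\le\rho$,

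$$W^2(t)\le c\,\big(e^{-\lambda t}V(0)+\bar w^2\big)\qquad\text{for all }t\ge0. \tag{6}$$

Let $R_1,R_2,\dots$ be rules with known rates $r_i$ and offsets $b_i$. Let $R_1$ be periodic updating with period $t_s$, with $b_1=1$. The *search proposal* works as follows.

- Epoch $m\ge1$ begins at the first tick at or after $(2^m-2)t_s$. In it, the rules with $i\le m$ and $b_i\le m$ are tried in order of increasing rate.
- A trial begins with $F+\lceil2^{m/2}\rceil$ steps of length $t_s$, with an update at every tick. This clears $D$. Then the rule is started.
- An interval $h$ requested by the rule is split into $\lceil h/t_s\rceil$ equal steps, and the interior ticks are skipped.
- An alarm ends the trial and begins the next one. A new epoch also ends the trial.

The rule $R_1$ never skips, so the list is never exhausted.

**Proposition 2.** *Let Assumption 1 hold and let $R_i$ be suitable. There is $c_0>0$ such that, for every initial state and every disturbance with*

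$$\alpha_w(\bar w)+\bar w^2\le c_0\min\{1,\eta_\infty\}, \tag{7}$$

*Algorithm 1 with the search proposal satisfies $\limsup_{t\to\infty}N(t)/t\le r_i+2p/t_s$ almost surely.*

A single list of rules is enough to compete with all the schemes in Definition 1.

**Theorem 2.** *There is a list of rules, depending only on $t_{\min}$, $t_s$ and the dimension of $y$, for which Algorithm 1 with the search proposal has the following property. For every loop satisfying Assumptions 1 and 2, every initial state and $w=0$,*

$$\limsup_{t\to\infty}\frac{N(t)}{t}\le r^*+\frac{2p}{t_s}\qquad\text{almost surely.} \tag{8}$$

*For each such loop and each $r>r^*$, there is $c_0>0$ such that (8) holds with $r$ in place of $r^*$ for all disturbances satisfying (7).*

Both results are proved in Appendix B.

**Remark 2.** The overhead in (8) equals $8\theta\ln(1/\nu)/t_s$ and can be made arbitrarily small. A conservative choice of $\gamma$ and $L$ therefore places no limit on how closely $r^*$ can be approached. The price of a small $p$ is a weaker moment bound and a longer reaction to alarms.

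**Remark 3.** Theorem 2 is asymptotic, and we give no bound on the time that its search needs. In an application, one would use Proposition 2 with a short list, for example a few periods or a rule designed for a nominal model.

### 4.3 Necessity of randomization

Theorem 1 is probabilistic, and its moment has a small order. Both features are forced by the problem.

**Theorem 3.** *Let $\gamma,L>0$ and $h>T_{\max}(\gamma,L)$. There are $\epsilon_0,c>0$ such that, for every $\epsilon\in(0,\epsilon_0]$, there is a smooth undisturbed loop with four states and scalar $y$ that has the following properties. It satisfies Assumption 1 with $(\epsilon,\gamma,L)$ and $W=|e|$, it satisfies Assumption 2, and $r^*=0$. Moreover:*

*(a) If a deterministic mechanism keeps all solutions of this loop bounded, then $\limsup_{t\to\infty}N(t)/t>1/h$ for every initial state with $|x(0)|\le1$.*

*(b) Suppose that a randomized mechanism achieves $\mathbb E[V(t)^\vartheta]\le C(1+V(0))^\vartheta$ on this loop, for some $C,\vartheta>0$, all initial states and all $t$. Then, for $x(0)=0$,*

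$$\liminf_{t\to\infty}\mathbb E[N(t)]/t\ge c\min\{\vartheta,1\}.$$

*For the same values of $\epsilon$, the following also holds.*

*(c) Suppose that a deterministic mechanism keeps all solutions bounded for all smooth undisturbed loops with scalar $y$ that satisfy Assumption 1 with these data. Then $\limsup_{t\to\infty}N(t)/t>1/h$ for every bounded sequence of sample values.*

The proof is given in Appendix C.

**Remark 4.** The mechanisms in (a) and (b) may know the model. On this loop, deterministic STC gains almost nothing over the certified period, whereas Algorithm 1 reaches any positive rate. By (b), the linear dependence of the overhead on $\theta$ is optimal. By (c), a deterministic mechanism that relies only on $W,\epsilon,\gamma,L$ cannot reach the rate $1/h$ along even one bounded trajectory of one loop. For particular known loops, such as linear ones, deterministic savings remain possible.

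## 5. Examples

### 5.1 The robot arm

Hertneck and Allgöwer (2023) consider the plant $\dot x_1=x_2$, $\dot x_2=-a\sin x_1+2u$, $y=x_1$, with $a=4.905$. Move their observer from the sensor to the actuator and feed it with $\hat y$:

$$\begin{aligned}\dot z_1&=z_2+10(\hat y-z_1),\\ \dot z_2&=-a\sin z_1+2u+10(\hat y-z_1),\\ 2u&=a\sin z_1-z_1-z_2 .\end{aligned}$$

For $e=0$, the observer error is a feedback connection of $1/(s^2+10s+10)$, whose gain is $1/10$, with a time-varying gain bounded by $a<10$. It is thus globally exponentially stable. The plant obeys $\ddot x_1=-x_1-\dot x_1+O(|z-x|)$, so the whole loop is globally exponentially stable.

By Section 3.2, Theorems 1 and 2 apply. The sensor now measures the angle only on request and does no computation.

### 5.2 Comparison with fixed schedules

The rate in (8) can be far below that of every time-triggered schedule. For $0<\mu\le0.01$, consider the static output feedback loop

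$$\dot x_1=x_2,\qquad \dot x_2=-x_1+2x_2-(2+\mu)\hat y,\qquad y=x_2 .$$

It satisfies both assumptions by Section 3.2. Its transition matrix over an update interval $h$ has

$$\det M(h)=e^{2h}-(2+\mu)he^h\ge1+e^h(h^3/3-\mu h).$$

This is at least $e^{\mu h}$ for $h\ge3\sqrt\mu$, and at least $e^{-2\mu h}$ otherwise. Hence $\ln\det M(h)\ge\mu h-9\mu^{3/2}$ for all $h$. A fixed schedule that keeps all solutions bounded keeps the products of these determinants bounded. It therefore has

$$\liminf_{t\to\infty} N(t)/t\ge\frac1{9\sqrt\mu}.$$

Now set $\mu=0$. Then $|M(h)x|^2=|x|^2-2h^2x_1x_2+O(h^3|x|^2)$, so one short interval strictly contracts the direction $(1,1)$. Also, $M(\tau/k)^k$ tends to the clockwise rotation by $\tau$ as $k\to\infty$. Every unit vector is therefore strictly contracted by some finite sequence of intervals.

By compactness, finitely many sequences suffice, and they still work for all small $\mu$. Let $h_*$ be their shortest interval. Concatenating them shows that $r^*\le1/h_*$ when $\mu$ and $\lambda$ are small and $t_{\min}\le h_*$. With $p\le t_s/2$, Theorem 2 gives a rate of at most $1/h_*+1$. The advantage over all fixed schedules is thus unbounded as $\mu\to0$.

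## 6. Conclusion

The hybrid Lyapunov condition for an output feedback loop supports STC without a state measurement, an observer or a plant model. Random checks give global stability in a probabilistic sense. With local regularity, they allow long-run rates arbitrarily close to the best guarantee of full-state ETC. For small certified decay rates, deterministic mechanisms cannot in general do the same, and the cost of the checks has the optimal order. Efficient searches with finite-time guarantees remain open.

## Appendix A. Proof of Theorem 1

Attach an independent coin to each tick, and let $\mathcal F_k$ be generated by the coins of ticks $0,\dots,k-1$. For $k\ge1$, quantities with index $k$ are evaluated just before the action at $\tau_k$. They are $\mathcal F_k$-measurable, as is $\tau_k$. For $k=0$ we use $e=0$ and $D=0$.

Call tick $k$ *harmful* if it is a skip and $W^2(\tau_k^-)>\eta(\tau_k)$. This event belongs to $\mathcal F_k$. Call the tick *missed* if it is harmful and no check is made.

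**Step 1: one step.** Put $a=(\epsilon-\lambda)t_{\min}/2$ and $G=2\ln(1/\nu)$. Choose $K\ge1$ with

$$e^{\lambda t_s}(\gamma/\nu+t_s)/K\le e^{-a}-e^{-2a},$$

and let $u(t)=U(t)/(K\ell(t))$. Then $u_0\le1$.

If tick $k$ is not missed, then $W^2(\tau_k^+)\le\eta(\tau_k)\le\ell(\tau_k)$. If it is missed, we use $V+\gamma\nu^{-1}W^2\le e^GU$. Let $m_k=e^G$ for missed ticks and $m_k=1$ otherwise. Since $\ell(t+\tau)\ge e^{-\lambda\tau}\ell(t)$, inequality (2) gives

$$u(\tau_k+\tau)\le m_ke^{-(\epsilon-\lambda)\tau}u_k+e^{-a}-e^{-2a}$$

up to the next tick. With $Z_k=\ln\max\{1,u_k\}$, it follows that

$$Z_{k+1}\le(Z_k-a+\ln m_k)_+,\qquad u(t)\le2e^{G+Z_k}\quad\text{on }[\tau_k,\tau_{k+1}]. \tag{9}$$

**Step 2: a drift inequality.** Define

$$\Psi_k=\exp\big(\theta(Z_k-aD_k/2)\big),$$

so that $\Psi_0=1$. By (3), $\theta G=p/2$ and $\theta aF/2\ge2$.

If tick $k$ is not harmful, then $m_k=1$ and $D_{k+1}\ge D_k-1$. Hence $\Psi_{k+1}\le e^{-\theta a/2}\Psi_k+1$.

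If it is harmful, then $D_k=0$. With probability $1-p$ it is missed, and $\Psi_{k+1}\le e^{p/2}\Psi_k$. With probability $p$ there is an alarm. Then $Z_{k+1}\le Z_k$ and $D_{k+1}=F$, so $\Psi_{k+1}\le e^{-2}\Psi_k$. Since $1-p\le(1-p/2)^2\le(1-p/2)e^{-p/2}$, we have

$$(1-p)e^{p/2}+pe^{-2}\le1-p/4 .$$

With $\kappa=\max\{e^{-\theta a/2},1-p/4\}<1$, both cases give

$$\mathbb E[\Psi_{k+1}\mid\mathcal F_k]\le\kappa\Psi_k+1. \tag{10}$$

Thus $\mathbb E[\Psi_k]\le1/(1-\kappa)$ for all $k$. Note also that $e^{\theta Z_k}\le e^{\theta aF/2}\Psi_k$.

**Step 3: proof of (5).** Let $\Xi=\sup_t U(t)/\big((1+t)^{2/\theta}\ell(t)\big)$. By (9) and $\tau_k\ge kt_{\min}$,

$$\Xi^\theta\le(2Ke^G)^\theta e^{\theta aF/2}\sum_{k\ge0}\frac{\Psi_k}{(1+kt_{\min})^2}.$$

Taking expectations proves the claim.

**Step 4: proof of (4).** Let $\omega=\ln(1/\kappa)/t_s$. By (10),

$$\mathbb E[e^{\omega\tau_{k+1}}\Psi_{k+1}\mid\mathcal F_k]\le e^{\omega\tau_k}\Psi_k+\kappa^{-1}e^{\omega\tau_k}.$$

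Let $k(t)$ be the first index with $\tau_k>t-t_s$. It is a bounded stopping time, and $\tau_{k(t)}\le t$. Optional stopping gives

$$e^{\omega(t-t_s)}\,\mathbb E[\Psi_{k(t)}]\le1+\kappa^{-1}\mathbb E\sum_{k<k(t)}e^{\omega\tau_k}\le1+\frac{\kappa^{-1}e^{\omega t}}{1-e^{-\omega t_{\min}}}.$$

So $\mathbb E[\Psi_{k(t)}]$ is bounded uniformly in $t$. At most $t_s/t_{\min}$ ticks lie in $(\tau_{k(t)},t]$. By (9), $u(t)^\theta$ is therefore at most a constant times $\Psi_{k(t)}$. This proves (4). ∎

## Appendix B. Proofs of Proposition 2 and Theorem 2

### Proof of Proposition 2

Put $d=\alpha_w(\bar w)+\bar w^2$ and take $c_0\le1$. Then (7) gives $\ell\le(2+V(0)/\eta_0)\eta$. Fix a realization with $\Xi<\infty$.

Suppose that a trial in epoch $m$ begins at time $\sigma\le2^{m+1}t_s$ and that its rule starts at $\sigma'$. Then $\sigma'-\sigma\ge2^{m/2}t_s$. Iterating (2) with $W(t^+)=0$ gives

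$$V(\sigma')\le e^{-\epsilon(\sigma'-\sigma)}V(\sigma)+c'd,\qquad c'=\frac{t_s}{1-e^{-\epsilon t_s}} .$$

By (5), we obtain $V(\sigma')\le\delta_m\eta(\sigma')+c'd$, where

$$\delta_m=\Xi\,(2+V(0)/\eta_0)(1+2^{m+1}t_s)^{2/\theta}e^{-(\epsilon-\lambda)2^{m/2}t_s}\to0 .$$

Let the rule be $R_i$, with the constants $c,\rho$ of (6). Choose $c_0$ so that also $(c'+1)c_0\le\rho/2$ and $c(c'+1)c_0\le1/2$. For large $m$, (6) applies from time $\sigma'$. Up to and including a first alarm, it gives

$$W^2(t^-)\le c\delta_m\eta(t)+\eta_\infty/2\le\eta(t).$$

So no alarm occurs. In all late epochs, $R_i$ is on the list, and consequently only rules of rate at most $r_i$ are run.

Epoch $m$ has at most $m$ trials. In a late epoch, each makes at most $F+2^{m/2}+1+m$ updates beyond $r_i$ times its duration. The number of updates before time $t$ is therefore at most $r_it+O(\sqrt t\ln t)$.

Every skip ends a step longer than $t_s/2$, so there are at most $2t/t_s$ skips before time $t$. Whether a tick is a skip is decided before its coin is seen. The coins used at skips are thus independent with success probability $p$. By the strong law of large numbers, there are almost surely at most $2pt/t_s+o(t)$ checks. ∎

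### Proof of Theorem 2

**Step 1: the list.** A *word* $v$ is a finite sequence of update intervals, each at least $t_{\min}$. Write $\#v$ for its length and $T_v$ for its duration. Let $\mathcal D=t_{\min}+\mathbb Q_{\ge0}$.

Take an integer $n'\ge1$, a number $h\in\mathcal D$, finitely many words $v_i$ with entries in $\mathcal D$, and rational matrices $Q_i$ of suitable size. These data define a rule that repeats the following round:

1. Use $n'$ intervals of length $h$, and stack the samples at their left endpoints into a vector $Y$.
2. Use the word $v_i$, where $i$ is the first minimizer of $|Q_iY|$.

This rule has rate $\max_i(n'+\#v_i)/(n'h+T_{v_i})$ and offset $\max_i(n'+\#v_i)$. There are countably many such rules, and we list them all after $R_1$.

Fix a loop and $r>r^*$. We show that the list contains a suitable rule of rate at most $r$. Proposition 2 then gives the second claim, and letting $r\downarrow r^*$ along a sequence gives (8).

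**Step 2: linearization.** Write $g(x)=Cx+o(|x|)$ and

$$f(x,\hat y-g(x),0)=Ax+B\hat y+o(|x|+|\hat y|).$$

The linearized loop has the transition matrix $M(h)=e^{Ah}+\int_0^he^{As}ds\,BC$ over one interval. Let $M_v$ be the product along a word. By Gronwall's inequality, on each fixed time horizon and uniformly over all update times,

$$x(t)=x_{\rm lin}(t)+o(|x(0)|)+O(\bar w)\qquad\text{as }|x(0)|+\bar w\to0, \tag{11}$$

where $x_{\rm lin}$ is the undisturbed linear solution with the same initial state and update times.

For period $t_s$ and $w=0$, inequality (2) gives $V(t)\le e^{-\epsilon t}V(0)$. By (11) and Assumption 2, this schedule therefore yields

$$|x_{\rm lin}(t)|\le c_3e^{-\epsilon t/2}|x(0)|,\qquad c_3=\sqrt{c_2/c_1}. \tag{12}$$

Let $\mathcal N$ be the unobservable subspace of $(C,A)$. For $x(0)\in\mathcal N$, we have $x_{\rm lin}(t)=e^{At}x(0)$ under every schedule. On $\mathcal N$, (12) thus holds for every schedule.

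**Step 3: the first part of a round.** Take $n'=n$. Choose $h\in\mathcal D$ such that distinct eigenvalues of $A$ have distinct images under $z\mapsto e^{hz}$. Only a discrete set of values of $h$ is excluded. Then $A$ is a polynomial in $e^{Ah}$.

Let $\mathcal O$ be the matrix that stacks $C,CM(h),\dots,CM(h)^{n-1}$. If $\mathcal Ox=0$, induction gives $M(h)^kx=e^{Akh}x$ and $Ce^{Akh}x=0$ for $k<n$. By the Cayley–Hamilton theorem, $x\in\mathcal N$. Thus $\ker\mathcal O\subset\mathcal N$.

**Step 4: the words.** Let $r'<r$ be attainable, with constants $b,c$. Define

$$P_v=e^{\lambda(nh+T_v)/2}M_vM(h)^n .$$

We claim that there is $b'$ such that, for every $T>0$ and every unit vector $x$, some word $v$ over $\mathcal D$ satisfies

$$T_v\ge T,\qquad \#v\le r'T+b',\qquad |P_vx|<1/8. \tag{13}$$

Let $z=M(h)^nx$. Take the schedule of Definition 1 for the initial state $sz$, with $s>0$ small. Keep its updates before time $T$, and end the word at $T+t_{\min}$. This word $v'$ has at most $r'T+b$ entries. By (11), for sufficiently small $s$,

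$$|M_{v'}z|\le2c\,e^{-\lambda T_{v'}/2}|z| .$$

Append $k_0$ intervals of length $t_s$. By (12), the resulting word $v$ satisfies

$$|P_vx|\le2cc_3\,e^{\lambda nh/2}\|M(h)^n\|\,e^{-(\epsilon-\lambda)k_0t_s/2}.$$

This is less than $1/8$ for some $k_0$ that is independent of $T$ and $x$. Enlarging the entries slightly puts them in $\mathcal D$ and proves (13).

Fix $T$ so large that $(n+r'T+b')/T\le r$ and $c_3e^{-(\epsilon-\lambda)T/2}\le1/8$. By compactness of the unit sphere, finitely many of these words $v_i$ satisfy

$$\min_i|P_{v_i}x|\le|x|/8\qquad\text{for all }x .$$

Any rule built from $n$, $h$ and these words has rate at most $r$.

**Step 5: selection from output samples.** Let $\mathcal O^+$ be the pseudoinverse. Then $I-\mathcal O^+\mathcal O$ is the orthogonal projection onto $\ker\mathcal O\subset\mathcal N$. By (12) on $\mathcal N$,

$$\|P_{v_i}-P_{v_i}\mathcal O^+\mathcal O\|\le1/8 .$$

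Choose rational matrices $Q_i$ near $P_{v_i}\mathcal O^+$ such that $\|P_{v_i}-Q_i\mathcal O\|\le1/7$.

Consider a round of the nonlinear loop that starts at $x$, with $|x|+\bar w$ small. By (11), $Y=\mathcal Ox+o(|x|)+O(\bar w)$. Hence $|Q_iY-P_{v_i}x|\le|x|/6+O(\bar w)$ for every $i$. The selected index therefore satisfies

$$|P_{v_i}x|\le\big(\tfrac18+\tfrac13\big)|x|+O(\bar w).$$

By (11) again, the state at the end of the round obeys

$$|x^+|\le\tfrac12e^{-\lambda(nh+T_{v_i})/2}|x|+O(\bar w).$$

For small $|x(0)|+\bar w$, the state stays in the region where this estimate holds. Rounds have bounded duration, so iteration gives

$$|x(t)|+|e(t)|\le c_4\big(e^{-\lambda t/2}|x(0)|+\bar w\big).$$

Since $W$ is locally Lipschitz and vanishes at the origin, and since $V(x)\ge c_1|x|^2$ locally, (6) follows. ∎

## Appendix C. Proof of Theorem 3

We build a loop with a hidden state that grows during short output pulses. Another state encodes the times of the pulses, so that they can be placed between the samples of any sufficiently sparse schedule.

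Fix $T_{\max}(\gamma,L)<h_1<h_2<h$ and put $\Delta=h_2-h_1$.

**Step 1: a convex form of Assumption 1.** Let $x=(y,\xi,s,\sigma)$ and $V=\epsilon y^2+\xi^2+s^2+\sigma^2$. For a velocity $v\in\mathbb R^4$, put $\delta(e,v)=-\operatorname{sign}(e)v_1$ if $e\ne0$, and $\delta(0,v)=|v_1|$. Define

$$\Phi(x,e,v)=\langle\nabla V(x),v\rangle+\epsilon V(x)+\big(\delta(e,v)-L|e|\big)_+^2-\gamma^2e^2 .$$

This function is upper semicontinuous, positively homogeneous of degree two, and convex in $v$.

If $f$ is smooth and $\Phi(x,e,f(x,e))\le0$ everywhere, then Assumption 1 holds with $W=|e|$ and

$$H=\big(\gamma^2e^2-\epsilon V-\langle\nabla V,f\rangle\big)^{1/2}.$$

The field $-\epsilon x$ is admissible, since $\Phi(x,e,-\epsilon x)\le-\epsilon V+\epsilon^2y^2\le0$.

**Step 2: a pulse.** There is a smooth function $\beta\ge0$ with compact support in $(0,h_1)$ such that

$$q=\gamma^2\beta^2-(\dot\beta-L\beta)_+^2\quad\text{satisfies}\quad\textstyle\int q>0 .$$

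To see this, solve $\dot\beta=L\beta+\gamma\psi$, $\dot\psi=-L\psi-\gamma\beta$ from $(\beta,\psi)=(0,1)$. The ratio $\phi=\psi/\beta$ starts at $+\infty$ and obeys $\dot\phi=-2L\phi-\gamma(\phi^2+1)$. Hence $\psi$ first vanishes at $T_{\max}(\gamma,L)$, and $\beta$ increases until then. On this interval $q=-\gamma\frac{d}{dt}(\beta\psi)$, which integrates to zero.

Now let $\beta$ decrease linearly to zero before time $h_1$. There $q=\gamma^2\beta^2$, so the total integral is positive. A small translation and a mollification preserve this, because the integral is continuous in the $H^1$ norm.

Next, approximate $q/2$ uniformly on $[0,h_1]$ by a strictly smaller smooth function. Multiply that function by a smooth cutoff that equals $1$ on $\operatorname{supp}\beta$. We obtain a smooth function $m$ with compact support in $(0,h_1)$ such that

$$2m<q\ \text{ on }\operatorname{supp}\beta,\qquad m\le0\ \text{ elsewhere},\qquad\textstyle\int m>0 .$$

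For $\mu>0$, put $\rho=\mu\beta$ and $a=-\epsilon+\mu^2m$. Consider the compact set of points

$$x=(-\rho,1,0,0),\qquad e=\rho,\qquad v=(-\dot\rho-a\rho,\,a,\,0,\,0), \tag{14}$$

as time ranges over $\mathbb R$. Since $\dot\beta=0$ wherever $\beta=0$, at these points

$$\Phi=-\epsilon+\mu^2\Big[2m+(\dot\beta+a\beta-L\beta)_+^2-\gamma^2\beta^2+2\epsilon\beta(\dot\beta+a\beta)+\epsilon^2\beta^2\Big].$$

Outside $\operatorname{supp}\beta$, the bracket equals $2m\le0$. On $\operatorname{supp}\beta$, it tends uniformly to $2m-q<0$ as $(\mu,\epsilon)\to0$. We can thus fix $\mu$ and then $\epsilon_0$ such that $\Phi\le-\epsilon$ on (14) for all $\epsilon\le\epsilon_0$. With $g_0=\mu^2\int m$, we also require

$$\epsilon_0<g_0\Big(\frac1{h_2}-\frac1h\Big),\qquad \epsilon_0\le\frac{g_0}{4h_2}. \tag{15}$$

**Step 3: the loop.** A *pattern* is a set $I$ of nonnegative integers for which the intervals $(k\Delta,k\Delta+h_1)$, $k\in I$, are disjoint. Its code is $\sigma_I=\sum_{k\in I}2\cdot3^{-k-1}$. The codes form a compact subset $\Sigma$ of the Cantor set. For each $k$, choose a smooth function $b_k$ with $b_k(\sigma_I)=1$ if $k\in I$ and $b_k(\sigma_I)=0$ otherwise. From now on, let

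$$\rho(s,\sigma)=\mu\sum_kb_k(\sigma)\beta(s-k\Delta),\qquad a(s,\sigma)=-\epsilon+\mu^2\sum_kb_k(\sigma)m(s-k\Delta).$$

The sums are locally finite, so these functions are smooth.

Given a bounded smooth function $d$ and a constant $\bar y\ge1$, define

$$v(x)=\big(-\epsilon(y+\rho\xi)+d(s)-(\partial_s\rho+a\rho)\xi,\ \ a\xi,\ \ 1,\ \ 0\big)$$

and the closed set

$$\mathcal M=\{(x,e):\ \sigma\in\Sigma,\ s\ge0,\ \xi\ge R(1+s),\ |y+\rho\xi|\le\bar y,\ |e-\rho\xi|\le2\bar y\}.$$

On $\mathcal M$, the point $(x,e,v(x))/\xi$ lies within $O(1/R)$ of the compact set (14), uniformly. By upper semicontinuity and homogeneity, for large $R$ the set $\mathcal M$ is contained in the open set

$$\Omega=\{(x,e):\ \xi>1,\ \Phi(x,e,v(x))<0\}.$$

Choose a smooth function $\chi$ with values in $[0,1]$ that equals $1$ on $\mathcal M$ and vanishes outside $\Omega$. Put

$$f(x,e)=\chi(x,e)\,v(x)-(1-\chi(x,e))\,\epsilon x. \tag{16}$$

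By convexity, $\Phi(x,e,f(x,e))\le0$ everywhere. Assumptions 1 and 2 therefore hold. For $|x|\le1$ we have $f=-\epsilon x$, so $r^*=0$. The loop in the theorem is (16) with $d=0$ and $\bar y=1$.

**Step 4: hidden solutions.** Let $\dot y^\circ=-\epsilon y^\circ+d(t)$ with $|y^\circ|\le\bar y$ for $t\ge0$. For a pattern $I$ and $\xi_0>0$, define

$$\xi(t)=\xi_0\exp\int_0^ta(s,\sigma_I)\,ds,\qquad x(t)=\big(y^\circ(t)-\rho(t,\sigma_I)\xi(t),\ \xi(t),\ t,\ \sigma_I\big). \tag{17}$$

Differentiation shows that $\dot x=v(x)$.

Fix a mechanism and, if it is randomized, its random numbers. Let $t_j$ be the sampling times that it produces when it reads $y^\circ$. Suppose that no pulse interval of $I$ contains any $t_j$. Then (17) gives the same samples, and hence the same decisions. The held value is a past value of $y^\circ$, so $|e-\rho\xi|=|\hat y-y^\circ|\le2\bar y$. As long as $\xi(t)\ge R(1+t)$, the pair $(x,e)$ stays in $\mathcal M$. By uniqueness, (17) is then the closed-loop solution of (16).

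**Step 5: proof of (a) and (c).** Suppose that a deterministic mechanism has $\limsup N(t)/t\le1/h$ when it reads $y^\circ$. Cut each gap between samples, from its left end, into pieces of length $h_2$ and a shorter remainder. If there is a last sample, cut the half-line after it in the same way. Each piece contains an interval $[k\Delta,k\Delta+h_1]$. Choosing one in each piece gives a pattern $I$ that avoids all samples.

At least $t/h_2-N(t)$ pieces end by time $t$. Therefore

$$\int_0^ta(s,\sigma_I)\,ds\ge g_0\Big(\frac t{h_2}-N(t)\Big)-\epsilon t-\mu^2\!\int|m| .$$

By (15), $\xi$ grows exponentially. For large $\xi_0$, we have $\xi(t)\ge R(1+t)$ for all $t$. By Step 4, the closed loop has an unbounded solution.

For (a), the solution from $|x(0)|\le1$ has the output $y^\circ(t)=y(0)e^{-\epsilon t}$. The argument thus applies with $d=0$ and $\bar y=1$, and contradicts boundedness.

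For (c), suppose that a bounded sequence of sample values leads to $\limsup N(t)/t\le1/h$. The sampling times are at least $t_{\min}$ apart. The values can therefore be interpolated by a bounded smooth function $y^\circ$ with bounded derivative. Take $d=\dot y^\circ+\epsilon y^\circ$ and $\bar y=1+\sup|y^\circ|$ in (16). This loop belongs to the stated class and has an unbounded solution, which is again a contradiction.

**Step 6: proof of (b).** Take $y^\circ=0$ and $t=lh_2$ with $l\in\mathbb N$. Divide $[0,t)$ into $l$ slots of length $h_2$, and fix one pulse interval in each. Every set $J$ of slots then defines a pattern, and through (17) an initial state. Choose one $\xi_0\ge1$ so large that $\xi(s)\ge R(1+s)$ on $[0,t]$ for all $J$. Then $1+V(0)\le3\xi_0^2$.

Fix the random numbers. Let $N(t)$ refer to the run from $x(0)=0$, and let $J_0$ be the set of slots that contain its samples. Then $|J_0|\le N(t)$. If $J\cap J_0=\emptyset$, Step 4 gives

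$$V(t)\ge\xi_0^2\,e^{2g_0|J|-2\epsilon t}.$$

The average of $(V(t)/\xi_0^2)^\vartheta$ over all $2^l$ sets $J$ is therefore at least

$$e^{-2\vartheta\epsilon t}\,2^{-l}\big(1+e^{2\vartheta g_0}\big)^{l-|J_0|}\ge e^{-2\vartheta\epsilon t}\,2^{-N(t)}e^{\vartheta g_0(l-N(t))},$$

where we used $1+z^2\ge2z$. Taking expectations, the assumed moment bound and Jensen's inequality give

$$3^\vartheta C\ge\exp\Big(\vartheta\Big(\frac{g_0}{h_2}-2\epsilon\Big)t-(\ln2+\vartheta g_0)\,\mathbb E[N(t)]\Big).$$

By (15) and the monotonicity of $N$,

$$\liminf_{t\to\infty}\frac{\mathbb E[N(t)]}t\ge\frac{\vartheta g_0}{2h_2(\ln2+\vartheta g_0)}\ge\frac{g_0}{2h_2(\ln2+g_0)}\min\{\vartheta,1\}.$$

This proves (b). ∎
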